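\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bx}{{\bm x}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\newcommand{\Pm}{\mathcal P_{\rm mon}}
\newcommand{\Pn}{\mathcal P_{\rm noise}}
\newcommand{\bT}{\mathbf T}
\newcommand{\bP}{\mathbf P}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{How Many Shared Bases Does an Additive Model Need?\\ Tight Bounds under Gaussian Feature Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
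\maketitle

\begin{abstract}
Neural Basis Models build all shape functions of a generalized additive model (GAM) on $D$ features from $B$ shared bases. Their inventors suggested $B=O(\log D)$, assuming very smooth shape functions. We determine the order of $B$ with no smoothness assumption, for every fixed interaction order $k$. The features are bounded, arbitrarily dependent quantities observed with independent Gaussian noise of a fixed level. The label is bounded, and the goal is squared risk within $\varepsilon$ of the best order-$k$ GAM on the observed features.
If the label depends on the clean features in any way but not on the noise, the worst-case number of bases is $\Theta((\log D/\log\log D)^k)$ for small fixed $\varepsilon$. If the label may also respond monotonically to the observed features, it is $\Theta((\varepsilon^{-1}\log D)^k)$ for $D^{-1/(4k)}\le\varepsilon\le c_k$. The upper bounds use fixed bases, and the lower bounds hold for learned ones. For monotone targets of standard Gaussian features and small fixed $\varepsilon$, basis models are also optimal among all predictors: $\Theta((D\log D)^k)$ bits and samples are necessary and sufficient.
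\end{abstract}

\section{Introduction}

A generalized additive model~\cite{ht86} is a sum of functions of one feature each, possibly with low-order interactions~\cite{lcgh13}. Giving each term its own network~\cite{amf21} is expensive. Radenovic, Dubey and Mahajan~\cite{rdm22} proposed the Neural Basis Model (NBM), in which all terms of a given order are linear combinations of the same $B$ learned functions. With $B=100$ they obtained good results on datasets with $8$ to $146{,}016$ features.

They offered two explanations. The informal one is that features are correlated. The formal one is that $O(\log D)$ bases suffice when the shape functions lie in a ball of a kernel space with exponentially decaying spectrum. As they point out, neural shape functions are not known to satisfy this hypothesis. Their argument also treats no interactions and gives no lower bound.

We put the assumptions on the data instead and leave the shape functions unrestricted. Each observed feature is a bounded clean value plus independent Gaussian noise, and the clean values may have any joint law. The label is bounded. It depends arbitrarily on the clean values and, given them, at most monotonically on the observed ones. The target need not be additive or continuous. We compare with the best order-$k$ GAM on the observed features in squared risk. Table~\ref{tab:main} gives the answers.

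Our contributions are the following.
(i) We construct a linear map, independent of the distribution, that compresses order-$k$ GAMs into basis models. For fixed $k$ and noise level, it attains excess risk $\varepsilon$ with $O((\varepsilon^{-1}\log(D/\varepsilon))^k)$ bases. If the label does not depend on the noise and $\varepsilon$ is fixed, $O((\log D/\log\log D)^k)$ bases suffice.
(ii) We prove matching lower bounds for learned bases, the first for $D^{-1/(4k)}\le\varepsilon\le c_k$ and the second for small fixed $\varepsilon$.
(iii) For monotone targets of standard Gaussian features and small fixed $\varepsilon$, we show that no architecture improves on basis models by more than a constant factor in description length or sample size.
(iv) When the label does not depend on the noise and the features are independent, the number of bases need not grow with $D$. In that setting, dependence between features is what causes the growth.

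\begin{table}[t]
\caption{Worst-case number of bases for excess squared risk $\varepsilon$ under Assumption~\ref{as:noise}. The order $k$ and the range $a>0$ are fixed. The accuracy $\varepsilon$ is small and fixed, except in the third row, where $D^{-1/(4k)}\le\varepsilon\le c_k$.}
\label{tab:main}
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Response to the noise} & \textbf{Clean features} & \textbf{Number of bases} & \textbf{Result}\\
\midrule
None & Independent & $O(1)$ & Proposition~\ref{prop:abl}\\
None & Arbitrary & $\Theta((\log D/\log\log D)^k)$ & Theorems~\ref{thm:up},~\ref{thm:low}\\
Monotone & Independent or arbitrary & $\Theta((\varepsilon^{-1}\log D)^k)$ & Theorems~\ref{thm:up},~\ref{thm:low}\\
Arbitrary & Independent or arbitrary & $\Theta(D^k)$ & Proposition~\ref{prop:abl}\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}

The closest result is the kernel bound in the appendix of~\cite{rdm22}. The statistical theory of additive and interaction models~\cite{s85,s94} usually assumes smooth components and a joint density bounded above and below. Recent work with growing dimension requires these density bounds to be uniform in $D$~\cite{fgl26}. Our distributions can be nearly singular with respect to the product of their marginals, for example when many features measure the same quantity.

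Under product distributions, monotone functions can be discretized on grids of side $\mathrm{poly}(D/\varepsilon)$~\cite{bcs20} and $O(D/\varepsilon)$~\cite{hy20}. Those reductions concern the whole function. We preserve only what an order-$k$ model can use, and for this logarithmically many cells suffice. Low-degree expansions of monotone functions are studied in~\cite{bt96,k17}, and their metric entropy in fixed dimension in~\cite{gw07}.

We borrow several tools. The Neumann series in our construction adapts the iterative method of irregular sampling~\cite{g92}. Unbiased Hermite estimators of degree $\log D/\log\log D$ are familiar from the estimation of nonsmooth functionals~\cite{lns99,cl11}. Repairing a function one coordinate at a time comes from monotonicity testing~\cite{gglrs00} and monotone estimation~\cite{cfg09}, and our use of it resembles a directed Poincar\'e inequality~\cite{f24}. Two of our hard examples use classical Riesz products.

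\section{Method}

\subsection{Background}

\paragraph{Models.}
Let $\bx\in\R^D$ be the features and $y\in[-1,1]$ the label. An \emph{order-$k$ GAM} is a function $g(\bx)=\sum_{|S|\le k}f_S(\bx_S)$ with square-integrable terms. It is a \emph{basis model with $B$ bases} if
\begin{equation}
f_S(\bx_S)=\sum_{b=1}^B \alpha_{S,b}\,h_{|S|,b}(\bx_S)\qquad(S\ne\emptyset)
\end{equation}
for square-integrable functions $h_{j,b}:\R^j\to\R$ that do not depend on $S$. Orders $1$ and $2$ are the NBM and NB$^2$M of~\cite{rdm22}. The risk is $\cL(g)=\E(y-g(\bx))^2$. The \emph{excess risk} of a predictor is its risk minus the infimum of $\cL$ over order-$k$ GAMs.

\paragraph{Data.}
We scale the features so that the noise has unit variance.

\begin{assumption}[Gaussian feature noise]\label{as:noise}
There are a latent variable $z$ and clean features $\bm\mu(z)\in[-a,a]^D$ such that $\bx=\bm\mu(z)+\bm\xi$, where $\bm\xi\sim N(0,\Id_D)$ is independent of $z$.
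\end{assumption}

Call a function \emph{monotone} if, for each coordinate, it is either nondecreasing in that coordinate or nonincreasing in it. Write $F_z(\bx)=\E[y\mid z,\bx]$.

\begin{definition}
$\Pm(a)$ is the class of distributions satisfying Assumption~\ref{as:noise} with every $F_z$ monotone. $\Pn(a)$ is the subclass with every $F_z$ constant. For a class $\mathcal P$, let $B_k(\mathcal P,\varepsilon)$ be the least $B$ such that each distribution in $\mathcal P$ admits an order-$k$ model with $B$ bases and excess risk at most $\varepsilon$. The bases may depend on the distribution.
\end{definition}

Any distribution on $[-1,1]^D\times[-1,1]$ belongs to $\Pn(1/\sigma)$ once noise of standard deviation $\sigma$ is added to the features and they are rescaled. The class $\Pm(0)$ contains every monotone problem with independent continuous features, after the quantile transformation to a Gaussian that is used in~\cite{rdm22}.

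\paragraph{Notation.}
Let $\gamma_\mu=N(\mu,1)$, and let $\|\cdot\|_\mu$ be the norm of $L^2(\gamma_\mu)$ or the corresponding operator norm. Under a product measure, $F=\sum_S F_S$ is the orthogonal Hoeffding decomposition~\cite{es81}: $F_S$ depends only on $\bx_S$ and has mean zero in each of these variables. The best order-$k$ approximation of $F$ is $F^{\le k}=\sum_{|S|\le k}F_S$. The letters $C,c$ denote positive constants that depend only on their subscripts and may change from line to line.

\subsection{The compression map}

Given $z$, the features are independent, and it is natural to average each shape function over short bins. Such averaging slightly changes the conditional mean of each term. These changes can have the same sign for all $D$ features, so each must be made polynomially small in $D$. Narrowing the bins would require polynomially many of them. We instead use an operator that stays close to bin averaging and preserves all the means to high accuracy.

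\begin{lemma}\label{lem:T}
Let $s=1+a$, let $m\ge4s^2$ be an integer, and let $0<\delta\le\delta_0$ for a small absolute constant $\delta_0$. There is an integral operator $T$ of rank at most $3sm/\delta$, with $T1=1$, that has the following properties. For every $|\mu|\le a$ there is an orthogonal projection $P_\mu$ of $L^2(\gamma_\mu)$ with $P_\mu1=1$ such that
\begin{enumerate}
\item[(a)] $\|T-P_\mu\|_\mu\le C(\delta+e^{-m})$;
\item[(b)] $|\int(Tf-f)\,d\gamma_\mu|\le Ce^{-2m}(a/\sqrt m)^m\|f\|_\mu$ for all $f\in L^2(\gamma_\mu)$;
\item[(c)] $\|f-P_\mu f\|_\mu^2\le C\delta\Var_{\gamma_\mu}f+Ce^{-m}$ for all monotone $f:\R\to[-1,1]$.
\end{enumerate}
\end{lemma}

The range of $T$ is contained in the span of the indicators of equal-width bins and the polynomials of degree less than $m$. The compression map applies $T$ in every variable:
\begin{equation}
\bT g=T^{\otimes D}g=\sum_{|S|\le k}T^{\otimes S}f_S .
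\end{equation}
If $T$ has rank $q$, then $\bT g$ is a basis model with at most $q^k$ fixed product bases.

\section{Guarantees}

All proofs are in the Appendix.

\subsection{Comparison with unrestricted additive models}

\begin{theorem}\label{thm:up}
Let $a\ge0$, $D\ge3$, $1\le k\le D$ and $0<\varepsilon<1$. For each of the two classes, $T$ can be chosen from $(a,D,k,\varepsilon)$ alone, with rank
\[
q\le \frac{C_ak}{\varepsilon}\log\frac D\varepsilon\ \ \text{for }\Pm(a),
\qquad
q\le \frac{C_ak}{\varepsilon}\Big(\frac{\log D}{\log\log D}+\log\frac{2k}{\varepsilon}\Big)\ \ \text{for }\Pn(a),
\]
so that every distribution in the class and every order-$k$ GAM $g$ satisfy
\begin{equation}\label{eq:main}
\cL(\bT g)\le\cL(g)+\tfrac\varepsilon2\,(1+\E g^2).
\end{equation}
In particular, $B_k(\mathcal P,\varepsilon)\le q^k$ for either class $\mathcal P$. The constant $C_a$ is polynomial in $1+a$.

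For $\Pm(a)$, the same map increases the expected loss $\E[\Phi(g)-yg]$ by at most $(\varepsilon\,\E g^2)^{1/2}$, for every convex $1$-Lipschitz $\Phi$.
\end{theorem}

The choice $\Phi=\log\cosh$ gives the logistic loss, up to an additive constant and a rescaling of the logit.

\subsection{Comparison with learned bases}

\begin{theorem}\label{thm:low}
Fix $k\ge1$.
\begin{enumerate}
\item[(i)] If $D\ge C_k$ and $D^{-1/(4k)}\le\varepsilon\le c_k$, then for every $a\ge0$,
\[
B_k(\Pm(a),\varepsilon)\ge c_k\big(\varepsilon^{-1}\log D\big)^k .
\]
\item[(ii)] If $a>0$, $D\ge C_{k,a}$ and $0<\varepsilon\le2^{-k}/6$, then
\[
B_k(\Pn(a),\varepsilon)\ge c_k\big(\log D/\log\log D\big)^k .
\]
\end{enumerate}
\end{theorem}

The two logarithms have different origins. In (i), the features are independent. A threshold that is crossed with small probability still matters when many features share it, and there are about $\log D$ relevant scales of probability. In (ii), many features measure the same quantity. By averaging over them, an additive model can recover polynomials of that quantity up to degree about $\log D/\log\log D$.

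\subsection{Comparison with all architectures}

\begin{theorem}\label{thm:all}
Fix $k\ge1$ and $0<\varepsilon\le c_k$. Consider all distributions with $\bx\sim N(0,\Id_D)$, $|y|\le1$ and $\E[y\mid\bx]$ monotone. As $D\to\infty$, both of the following are $\Theta_{k,\varepsilon}((D\log D)^k)$:
\begin{enumerate}
\item[(i)] the logarithm of the smallest size of a family of predictors that contains, for each such distribution, a predictor with excess risk at most $\varepsilon$;
\item[(ii)] the number of independent samples needed to output such a predictor with probability at least $1/2$.
\end{enumerate}
The lower bounds allow arbitrary predictors. The upper bounds are attained by basis models.
\end{theorem}

\subsection{Ablation of the assumptions}

\begin{proposition}\label{prop:abl}
\begin{enumerate}
\item[(i)] Under Assumption~\ref{as:noise}, suppose that $\mu_1,\dots,\mu_D$ are independent and that $\bm\xi$ is independent of $(\bm\mu,y)$. Then $C_{a,k,\varepsilon}$ bases give excess risk at most $\varepsilon$, for every $D$.
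\item[(ii)] Without monotonicity, there is a distribution with $\bx\sim N(0,\Id_D)$ and $|y|\le1$ on which excess risk $1/6$ requires $\frac12\binom Dk$ bases.
\item[(iii)] Without Assumption~\ref{as:noise}, there is a distribution with $2D$ features, standard Gaussian marginals, $|y|\le1$ and a monotone regression function on which excess risk $1/6$ requires $2^{-k-1}\binom Dk$ bases.
\end{enumerate}
\end{proposition}

Giving each term its own basis shows that $D^k$ bases always suffice. This completes Table~\ref{tab:main}.

\section{Conclusion and future work}

Under Gaussian feature noise, with a label that responds to the noise monotonically or not at all, the logarithmic rule of~\cite{rdm22} holds without any condition on the shape functions. Its sharp form at order $k$ is $(\log D)^k$ in the first case and $(\log D/\log\log D)^k$ in the second.

These are worst-case results, and learned bases may do much better than fixed ones on a particular dataset. We do not analyze gradient training, or the accuracy lost by adding noise to clean data. The sharp dependence on $k$ and $a$ remains open, as does the dependence on $\varepsilon$ for $\Pn(a)$ and the case of non-Gaussian noise.

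\begin{thebibliography}{99}\small
\bibitem{amf21} R. Agarwal, L. Melnick, N. Frosst, X. Zhang, B. Lengerich, R. Caruana, and G. Hinton. Neural additive models: Interpretable machine learning with neural nets. \emph{NeurIPS}, 2021.
\bibitem{bcs20} H. Black, D. Chakrabarty, and C. Seshadhri. Domain reduction for monotonicity testing: A $o(d)$ tester for Boolean functions in $d$-dimensions. \emph{SODA}, 2020.
\bibitem{bt96} N. Bshouty and C. Tamon. On the Fourier spectrum of monotone functions. \emph{J. ACM}, 1996.
\bibitem{cl11} T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 2011.
\bibitem{cfg09} V. Chernozhukov, I. Fern\'andez-Val, and A. Galichon. Improving point and interval estimators of monotone functions by rearrangement. \emph{Biometrika}, 2009.
\bibitem{es81} B. Efron and C. Stein. The jackknife estimate of variance. \emph{Ann. Statist.}, 1981.
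\bibitem{f24} R. Ferreira Pinto Jr. Directed isoperimetry and monotonicity testing: A dynamical approach. \emph{FOCS}, 2024.
\bibitem{fgl26} B. Ferrere, F. Gamboa, and J.-M. Loubes. Minimax additive regression under unknown dependent designs. arXiv:2609.39212, 2026.
\bibitem{gw07} F. Gao and J. Wellner. Entropy estimate for high-dimensional monotonic functions. \emph{J. Multivariate Anal.}, 2007.
\bibitem{gglrs00} O. Goldreich, S. Goldwasser, E. Lehman, D. Ron, and A. Samorodnitsky. Testing monotonicity. \emph{Combinatorica}, 2000.
\bibitem{g92} K. Gr\"ochenig. Reconstruction algorithms in irregular sampling. \emph{Math. Comp.}, 1992.
\bibitem{hy20} N. Harms and Y. Yoshida. Downsampling for testing and learning in product distributions. arXiv:2007.07449, 2020.
\bibitem{ht86} T. Hastie and R. Tibshirani. Generalized additive models. \emph{Statist. Sci.}, 1986.
\bibitem{k17} R. Kunsch. High-dimensional function approximation: Breaking the curse with Monte Carlo methods. arXiv:1704.08213, 2017.
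\bibitem{lns99} O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 1999.
\bibitem{lcgh13} Y. Lou, R. Caruana, J. Gehrke, and G. Hooker. Accurate intelligible models with pairwise interactions. \emph{KDD}, 2013.
\bibitem{rdm22} F. Radenovic, A. Dubey, and D. Mahajan. Neural basis models for interpretability. \emph{NeurIPS}, 2022.
\bibitem{rwd88} T. Robertson, F. Wright, and R. Dykstra. \emph{Order Restricted Statistical Inference}. Wiley, 1988.
\bibitem{s85} C. Stone. Additive regression and other nonparametric models. \emph{Ann. Statist.}, 1985.
\bibitem{s94} C. Stone. The use of polynomial splines and their tensor products in multivariate function estimation. \emph{Ann. Statist.}, 1994.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:up}}

Apply Lemma~\ref{lem:T} with $\delta=c_0\varepsilon/k$, where $c_0$ is a small absolute constant, and with
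\[
m=\big\lceil4s^2+\log(D/\delta)\big\rceil\ \ \text{for }\Pm(a),\qquad
m=\Big\lceil4s^4+\log(1/\delta)+\frac{8\log D}{\log\log D}\Big\rceil\ \ \text{for }\Pn(a).
\]
The rank bounds follow. In the second case $(a/\sqrt m)^m\le m^{-m/4}\le1/D$. So in both cases
\begin{equation}\label{eq:m}
e^{-m}\le\delta,\qquad De^{-2m}(a/\sqrt m)^m\le\delta .
\end{equation}

Condition on $z$ and work in $L^2(\bigotimes_i\gamma_{\mu_i})$. For almost every $z$, all terms of $g$ lie in this space. Write $F=F_z$, let $P_i=P_{\mu_i}$ act on coordinate $i$, and put $\bP=\prod_iP_i$.

\paragraph{Comparing $\bT$ with $\bP$.}
On coordinate $i$ write $T=U_i+E_i$, where $E_if$ is the constant $\int(Tf-f)\,d\gamma_{\mu_i}$. By Lemma~\ref{lem:T} and \eqref{eq:m}, $\|E_i\|\le C\delta/D$ and $\|U_i-P_i\|\le C\delta$. Both $U_i$ and $P_i$ fix constants and preserve means. Hence they preserve each Hoeffding subspace, and act as the identity on it when $i\notin S$.

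On functions of order $k$, any product of distinct $U_i$ therefore has norm at most $(1+C\delta)^k$, and $\|\prod_iU_i-\bP\|\le(1+C\delta)^k-1$. Expanding $\prod_i(U_i+E_i)$ gives
\begin{equation}\label{eq:TP}
\|\bT g-\bP g\|\le\big[(1+C\delta)^k(1+C\delta/D)^D-1\big]\|g\|\le Ck\delta\|g\| .
\end{equation}

\paragraph{The effect of $\bP$.}
We have
\begin{equation}\label{eq:PF}
\|(\Id-\bP)F^{\le k}\|^2\le Ck\delta .
\end{equation}
For $\Pn(a)$ the left side is zero. For $\Pm(a)$ this follows from Lemma~\ref{lem:tensor} below, since $De^{-m}\le\delta$. As $\bP$ is an orthogonal projection and $(\Id-\bP)g$ has order $k$,
\[
\|F-\bP g\|^2-\|F-g\|^2=2\langle(\Id-\bP)F^{\le k},(\Id-\bP)g\rangle-\|(\Id-\bP)g\|^2\le Ck\delta .
\]
Combine this with \eqref{eq:TP} and $\|F-\bP g\|\le1+\|g\|$ to get
\[
\|F-\bT g\|^2\le\|F-g\|^2+Ck\delta(1+\|g\|^2).
\]
Averaging over $z$ proves \eqref{eq:main}. Replacing $g$ by the projection of $y$ onto the span of $g$ does not increase the risk and ensures $\E g^2\le1$. The best model in the finite-dimensional range of $\bT$ thus has excess risk at most $\varepsilon$.

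\paragraph{Convex losses.}
Let $\Pi_i'$ be the conditional expectation with respect to the partition into the bins and $I^c$ from the proof of Lemma~\ref{lem:T}. By the definition of $P_\mu$ there, $\Pi'_i-P_i$ is the projection onto the normalization of $\one_{I^c}-\gamma_{\mu_i}(I^c)$. This unit vector has $L^1$ norm at most $2e^{-4m}$. Telescoping gives
\[
\Big\|\prod_i\Pi_i'g-\bP g\Big\|_{L^1}\le2De^{-4m}\|g\|\le2\delta\|g\| .
\]
By Jensen's inequality and \eqref{eq:TP}, $\E\Phi(\bT g)\le\E\Phi(g)+Ck\delta\|g\|$. By \eqref{eq:TP} and \eqref{eq:PF}, $\langle F,g-\bT g\rangle\le C\sqrt{k\delta}\,\|g\|$. Add the two bounds and average over $z$. \qed

\begin{lemma}\label{lem:tensor}
If $F:\R^D\to[-1,1]$ is monotone, then $\|(\Id-\bP)F^{\le k}\|^2\le C(k\delta+De^{-m})$.
\end{lemma}

\begin{proof}
Fix $i$ and a set $J\ni i$. The function $\E[F\mid\bx_J]=\sum_{S\subseteq J}F_S$ is monotone in $x_i$ and bounded by $1$. Apply Lemma~\ref{lem:T}(c) in $x_i$ and integrate over the other variables:
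\[
\sum_{i\in S\subseteq J}\|(\Id-P_i)F_S\|^2\le C\delta\sum_{i\in S\subseteq J}\|F_S\|^2+Ce^{-m}.
\]
Let $J$ contain each index other than $i$ independently with probability $\theta=1-1/k$. Average over $J$ and sum over $i$. The $P_i$ are commuting projections, so $\|(\Id-\bP)F_S\|^2\le\sum_{i\in S}\|(\Id-P_i)F_S\|^2$. With the convention $0^0=1$, we obtain
\[
\sum_{S\ne\emptyset}\theta^{|S|-1}\|(\Id-\bP)F_S\|^2\le C\delta\sum_{S\ne\emptyset}|S|\theta^{|S|-1}\|F_S\|^2+CDe^{-m}.
\]
Finally, $\theta^{|S|-1}\ge1/e$ for $|S|\le k$, while $|S|\theta^{|S|-1}\le\sum_{j\ge0}\theta^j=k$ and $\|F\|\le1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:T}}

Divide $I=[-8\sqrt m,8\sqrt m]$ into $\lceil sm/\delta\rceil$ bins of equal width $\ell\le16\delta/(s\sqrt m)$. Put $W=10\sqrt m$ and $\Omega=8s\sqrt m$, so that $\ell(W+\Omega+s)\le C\delta$. For $\zeta\in\mathbb C$ let $p_\zeta(x)=(2\pi)^{-1/2}e^{-(x-\zeta)^2/2}$.

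Fix $|\mu|\le a$, and note that $a\le\sqrt m/2$. Then $|(\log p_\mu)'|\le W$ within distance $1$ of $I$. Below, $Z$ is a standard normal variable, and we use $\Pr(|Z|>t)\le e^{-t^2/2}$. In particular $\gamma_\mu(I^c)\le e^{-8m}$. The operators $A,Q,K,T_0,T_1,T$ defined below do not depend on $\mu$.

\paragraph{Step 1: bin averages.}
Let $A$ and $\Pi_\mu$ average a function over each bin, under Lebesgue measure and $\gamma_\mu$ respectively, and give zero outside $I$. The density $p_\mu$ varies by a factor of at most $e^{\ell W}$ on a bin. Hence $|Af-\Pi_\mu f|\le(e^{\ell W}-1)\Pi_\mu|f|$ and $\|A-\Pi_\mu\|_\mu\le C\delta$.

Let $P_\mu$ project onto the span of $1$ and the mean-zero functions in the range of $\Pi_\mu$. Then $P_\mu-\Pi_\mu$ is the difference of the projections onto $1$ and onto $\one_I$. Its norm is $\gamma_\mu(I^c)^{1/2}\le e^{-4m}$.

\paragraph{Step 2: proof of (c).}
We may assume that $f$ is nondecreasing. Let $t_0$ be the bin endpoint nearest to $\mu$, let $t_1<t_2<\cdots$ be the endpoints to its right, and put $v_j=f(t_j)-f(t_0)$. The bound on $(\log p_\mu)'$ gives $\gamma_\mu[t_j,\infty)\ge p_\mu(t_j)/(2W)$, and so $\gamma_\mu[t_{j-1},t_j]\le C\delta\,\gamma_\mu[t_j,\infty)$. The bins to the right of $t_0$ therefore contribute to $\|f-\Pi_\mu f\|_\mu^2$ at most
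\[
\sum_j\gamma_\mu[t_{j-1},t_j](v_j-v_{j-1})^2\le C\delta\sum_j\gamma_\mu[t_j,\infty)(v_j^2-v_{j-1}^2)\le C\delta\int_{t_0}^\infty(f-f(t_0))^2\,d\gamma_\mu .
\]
The last integral is at most $C\Var_{\gamma_\mu}f$. Indeed, for independent $x,x'\sim\gamma_\mu$ we have $\Var_{\gamma_\mu}f\ge\E[(f(x)-f(x'))^2;\,x'\le t_0<x]$, and $\gamma_\mu(-\infty,t_0]\ge c$. The bins to the left are handled symmetrically, and $I^c$ contributes at most $e^{-8m}$. With Step 1 this proves (c).

\paragraph{Step 3: a low-pass filter.}
Define on $L^2(I)$
\[
Kf(x)=\int_I\kappa(x-t)\,e^{(x^2-t^2)/4}f(t)\,dt,\qquad\kappa(x)=\frac{\sin\Omega x}{\pi x}\,e^{-s^2x^2/2}.
\]
Extend functions on $I$ by zero. Put $w=\sqrt{p_\mu}$ and $\kappa_\mu(x)=\kappa(x)e^{\mu x/2}$. Then $wKf=\kappa_\mu*(wf)$ on $I$.

The Fourier transform of $\kappa$ is $\psi(\omega)=\int_{-\Omega}^{\Omega}\varphi_s(\omega-v)\,dv=\Pr(|\omega+sZ|\le\Omega)$, where $\varphi_s$ is the $N(0,s^2)$ density. The transform $\hat\kappa_\mu(\omega)$ is the same integral evaluated at $\omega+i\mu/2$. The function $\varphi_s(\cdot+i\mu/2)$ has integral $1$, and its modulus is $e^{\mu^2/(8s^2)}\varphi_s\le2\varphi_s$. Therefore
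\begin{equation}\label{eq:mult}
|\hat\kappa_\mu|\le2\psi\le2,\qquad|1-\hat\kappa_\mu|\le2(1-\psi),\qquad|\omega\hat\kappa_\mu(\omega)|\le2(\Omega+s).
\end{equation}

Let $Q=\Id-A$ on $L^2(I)$. Since $Qf$ has integral zero on each bin, $Qf=\Psi'$ for a function $\Psi$ that vanishes at all endpoints and outside $I$. Cauchy--Schwarz on each bin gives $\|w\Psi\|_{L^2(\R)}\le C\ell\|f\|_\mu$. Writing $wQf=(w\Psi)'-w'\Psi$ and using \eqref{eq:mult}, we get
\[
\|KQ\|_\mu\le C\ell(\Omega+s+W)\le C\delta\le1/2 .
\]

\paragraph{Step 4: the first correction.}
Define
\[
T_0f=A(\Id-KQ)^{-1}(f\one_I),\qquad T_1f=T_0f+\one_{I^c}\int f\,d\gamma_0 .
\]
Since $Q\one_I=0$, we have $T_11=1$. Cauchy--Schwarz gives $|\int f\,d\gamma_0|\le e^{a^2/2}\|f\|_\mu\le e^{m/8}\|f\|_\mu$. Steps 1 and 3 then give $\|T_1-P_\mu\|_\mu\le C(\delta+e^{-m})$.

If $r=(\Id-KQ)^{-1}(f\one_I)$, then on $I$ we have $f-T_1f=r-KQr-Ar=(\Id-K)Qr$. Put $u=wQr$, so that $\|u\|_{L^2(\R)}\le C\|f\|_\mu$. With $w_\zeta=p_\zeta/w$, the entire function $M(\zeta)=\int(f-T_1f)p_\zeta$ equals
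\begin{equation}\label{eq:M}
\int_\R(u-\kappa_\mu*u)\,w_\zeta+\int_{I^c}(\kappa_\mu*u)\,w_\zeta+\int_{I^c}w\Big(f-\int f\,d\gamma_0\Big)w_\zeta .
\end{equation}
Completing the square shows that $|w_\zeta|^2$ is $e^{|\zeta-\mu|^2}$ times the $N(2\,\mathrm{Re}\,\zeta-\mu,1)$ density. Likewise $|\hat w_\zeta|^2/(2\pi)$ is $e^{|\zeta-\mu|^2}$ times the $N(\mathrm{Im}\,\zeta,1/4)$ density.

Let $|\zeta|\le\sqrt m$. The first normal law gives $I^c$ mass at most $e^{-8m}$. Under the second, the mean of the even function $(1-\psi)^2\le1-\psi$ is at most $\Pr(|\mathrm{Im}\,\zeta+(s^2+1/4)^{1/2}Z|>\Omega)\le e^{-8m}$. Apply Plancherel's identity to the first term of \eqref{eq:M}, and then Cauchy--Schwarz and \eqref{eq:mult} throughout. Since $|\zeta-\mu|^2/2\le9m/8$,
\begin{equation}\label{eq:Mb}
|M(\zeta)|\le Ce^{-4m+9m/8+m/8}\|f\|_\mu\le Ce^{-2m}\|f\|_\mu\qquad(|\zeta|\le\sqrt m).
\end{equation}

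\paragraph{Step 5: the second correction.}
Write $M(\zeta)=\sum_nc_n(f)\zeta^n$. By \eqref{eq:Mb} and Cauchy's estimates, $|c_n(f)|\le Ce^{-2m}m^{-n/2}\|f\|_\mu$. The Hermite polynomials satisfy $\He_n(\mu+Z)=\sum_j\binom nj\mu^{n-j}\He_j(Z)$ and $\E\He_j(Z)^2=j!$, so
\begin{equation}\label{eq:He}
\int\He_n\,d\gamma_\mu=\mu^n,\qquad\|\He_n\|_\mu\le(a+\sqrt n)^n .
\end{equation}
Set $Tf=T_1f+\sum_{n<m}c_n(f)\He_n$. The added operator has norm at most $Ce^{-2m}(3/2)^m\le Ce^{-m}$, which proves (a). Next, $\int(f-Tf)\,d\gamma_\mu=\sum_{n\ge m}c_n(f)\mu^n$, which proves (b) because $a/\sqrt m\le1/2$. For $f=1$ we have $M=0$, so $T1=1$. The rank is at most $\lceil sm/\delta\rceil+1+m\le3sm/\delta$. A bounded operator of finite rank has an integral kernel, and this kernel is independent of $\mu$ because the definition of $T$ is. \qed

\subsection{Proof of Theorem~\ref{thm:low}(i)}

Take $\bm\mu=0$. After the same increasing change of variable in every coordinate, the features are independent and uniform on $(0,1]$. Let $J=\lfloor\log_2D/(4k)\rfloor$, and let $1\le n\le D^{1/(4k)}$ be an integer.

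\paragraph{A family of monotone shapes.}
For $\bm j\in\{1,\dots,J\}^k$, the box $\prod_l(2^{-j_l},2^{1-j_l}]$ has volume $v_{\bm j}\ge D^{-1/4}$. Divide each side into $n$ equal parts, and index the resulting cells by $\bm c\in\{0,\dots,n-1\}^k$. Let $\chi_{\bm j,\bm c}$ be the normalized product of the Haar functions of the sides of the cell, each positive on the lower half. These functions are orthonormal and have mean zero in each variable. Let $\cW$ be their span, and write $P_V$ for the orthogonal projection onto a subspace $V$.

A \emph{type} consists of a box $\bm j$, a level $t\in\{0,\dots,kn-1\}$, and bits $(\omega_{\bm c})$. The bits are uniform and pairwise independent on a uniform sample space of size at most $2n^k$; distinct nonzero linear forms over $\mathbb F_2$ provide such a space. The number of types is $M\le2kJ^kn^{k+1}$.

For a given type, let $A$ be the set of points lying coordinatewise below the center of some cell $\bm c$ of box $\bm j$ with $\sum_lc_l=t$ and $\omega_{\bm c}=1$. Define
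\[
\phi=v_{\bm j}^{-1/2}\one_A,\qquad\psi=\sum_{\bm c:\ \sum_lc_l=t}(2\omega_{\bm c}-1)\chi_{\bm j,\bm c}.
\]
The function $\phi$ is nonincreasing, with $\|\phi\|_\infty^2\le D^{1/4}$. The boxes that meet $A$ have total volume at most $2^kv_{\bm j}$, so $\|\phi\|^2\le2^k$.

Within any box, each diagonal $\bm c+\mathbb Z(1,\dots,1)$ contains at most one cell on which $\phi$ is not constant. These cells form at most a fraction $k/n$ of the box. Hence
\begin{equation}\label{eq:PW}
\|P_\cW\phi\|^2\le k2^k/n .
\end{equation}

The cells at level $t$ form an antichain. So $A$ meets such a cell exactly in its lowest $2^{-k}$ part if $\omega_{\bm c}=1$, and misses it otherwise. Thus $\langle\phi,\chi_{\bm j,\bm c}\rangle=\omega_{\bm c}2^{-k}n^{-k/2}$ at level $t$. For a uniformly random type,
\[
\E\langle\phi,\psi\rangle=\frac{n^{k/2-1}}{k2^{k+1}},\qquad\E\,\psi\otimes\psi=\frac{P_\cW}{knJ^k},\qquad\E\|\psi\|^2=\frac{n^{k-1}}k .
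\]
Let $V\subseteq\cW$ have dimension at most $B$, and put $\Delta=\E\dist(P_\cW\phi,V)^2$. Split $P_\cW\phi$ into its components in $V$ and orthogonal to $V$. Cauchy--Schwarz and \eqref{eq:PW} give
\[
\frac{n^{k/2-1}}{k2^{k+1}}\le\Big(\frac{\Delta\,n^{k-1}}k\Big)^{1/2}+\Big(\frac{2^kB}{n^2J^k}\Big)^{1/2}.
\]
Consequently,
\begin{equation}\label{eq:Delta}
B\le c_k(nJ)^k\quad\text{implies}\quad\Delta\ge c_k/n .
\end{equation}

\paragraph{The target.}
For large $D$, choose $N=M\lfloor D/(kM)\rfloor\ge D/(2k)$ disjoint sets $S$ of $k$ features. Assign each type to equally many of them. Let $\bar\phi_S$ be the centered shape assigned to $S$, and let $y=\pm1$ have conditional mean
\[
F(\bx)=\tanh\Big(N^{-1/2}\sum_S\bar\phi_S(\bx_S)\Big).
\]
This function is monotone. Taylor's formula gives
\[
\E[F\mid\bx_S]=\text{const}+b_SN^{-1/2}\bar\phi_S+\rho_S,\qquad|\rho_S|\le\bar\phi_S^2/N .
\]
Here $b_S$ is the mean of $\tanh'$ at a centered variable of variance at most $2^k$, so $b_S\ge c_k$. Also $\|\rho_S\|^2\le2^kD^{1/4}/N^2$.

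Let $g$ be a model with $B\le c_k(nJ)^k$ bases. Its Hoeffding components $g_S$ with $|S|=k$ satisfy $P_\cW g_S\in V:=\mathrm{span}_b\,P_\cW h_{k,b}$. By \eqref{eq:Delta}, its excess risk is
\[
\|F^{\le k}-g\|^2\ge\sum_S\dist(P_\cW F_S,V)^2\ge c_k\Delta-2^kD^{1/4}/N\ge c_k'/n
\]
for large $D$, where we may take $c_k'\le1$. Choosing $n=\lfloor c_k'/(2\varepsilon)\rfloor$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:low}(ii)}

Let $m=\lfloor\log D/(2\log\log D)\rfloor$, $M=m^k$ and $N=\lfloor D/(kM)\rfloor$. For each $\bm n\in\{1,\dots,m\}^k$, take $k$ consecutive groups $G_{\bm n,1},\dots,G_{\bm n,k}$ of $N$ features each, with all groups disjoint. Every feature in $G_{\bm n,l}$ has clean value $a\cos\theta_{\bm n,l}$, where the angles are independent and uniform on $[0,\pi]$. Any remaining features have clean value zero.

Put $\phi_{\bm n}=\prod_l\cos(n_l\theta_{\bm n,l})$. Let $y=\pm1$ be independent of the noise given the angles, with conditional mean
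\begin{equation}\label{eq:riesz}
F(\bm\theta)=e^{-1/2}\,\mathrm{Im}\prod_{\bm n}\big(1+i\phi_{\bm n}/\sqrt M\big).
\end{equation}
Then $|F|\le1$, and as a function of the angles $F^{\le k}=(eM)^{-1/2}\sum_{\bm n}\phi_{\bm n}$. For an order-$k$ GAM $g$, the function $\bar g=\E[g\mid\bm\theta]$ has order $k$ in the angles. Hence
\begin{equation}\label{eq:dec}
\cL(g)=\cL_0+\|F^{\le k}-\bar g\|^2+\E\Var(g\mid\bm\theta),
\end{equation}
where $\cL_0$ does not depend on $g$.

\paragraph{A good GAM.}
The Chebyshev polynomial of degree $n$ has coefficients of total absolute value at most $3^n$. Replace its $j$-th power by $a^{-j}\He_j(x)$, and call the result $t_n(x)$. By \eqref{eq:He}, for $n\le m$ and $\mu=a\cos\theta$,
\[
\int t_n\,d\gamma_\mu=\cos n\theta,\qquad\|t_n\|_\mu^2\le\Lambda:=(3+3\sqrt m/a)^{2m}=D^{1/2+o(1)} .
\]
The order-$k$ GAM
\[
g=(eM)^{-1/2}\sum_{\bm n}\prod_{l=1}^k\frac1N\sum_{i\in G_{\bm n,l}}t_{n_l}(x_i)
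\]
has $\bar g=F^{\le k}$. By conditional independence, $\Var(g\mid\bm\theta)\le(1+\Lambda/N)^k-1=o(1)$. So the best risk is at most $\cL_0+o(1)$.

\paragraph{Basis models.}
Let $g$ have $B$ bases. The Hoeffding component of $\bar g$ on $(\theta_{\bm n,1},\dots,\theta_{\bm n,k})$ comes only from terms with one feature in each of the $k$ corresponding groups. It lies in the span of the top components of the $B$ functions
\[
(\theta_1,\dots,\theta_k)\mapsto\E\,h_{k,b}(a\cos\theta_1+\xi_1,\dots,a\cos\theta_k+\xi_k).
\]
This span does not depend on $\bm n$. As functions on $[0,\pi]^k$, the $\phi_{\bm n}$ are orthogonal with squared norm $2^{-k}$. Hence $\|F^{\le k}-\bar g\|^2\ge2^{-k}(M-B)/(eM)$. If $B\le M/2$, then \eqref{eq:dec} gives excess risk at least $2^{-k}/(2e)-o(1)>2^{-k}/6$. \qed

\subsection{Proof of Theorem~\ref{thm:all}}

\paragraph{Upper bounds.}
Theorem~\ref{thm:up} with $a=0$ gives a fixed linear space of basis models, of dimension $d\le C_{k,\varepsilon}(D\log D)^k$, whose best element has excess risk at most $\varepsilon/2$. This element is the projection of $y$ and has norm at most $1$. A $\sqrt{\varepsilon/2}$-net of the unit ball has at most $(C/\varepsilon)^{d/2}$ points, which proves the upper bound in (i). For (ii), estimate the coefficients in an orthonormal basis by sample means. With $n$ samples this adds expected risk at most $d/n$, and Markov's inequality applies.

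\paragraph{Nearly monotone functions.}
For the lower bounds, again take uniform features on $(0,1]$. Let $J=\lfloor\log_2D\rfloor$ and $L=DJ$. For $1\le j\le J$, let $\chi_j$ be the normalized Haar function of $(2^{-j},2^{1-j}]$, and let
\[
s_j(x)=2^{j/2}\big(\one[x\le2^{-j}]+2\cdot\one[x\le\tfrac322^{-j}]+\one[x\le2^{1-j}]\big).
\]
Then $s_j+t\chi_j$ is nonincreasing for $|t|\le1$. Also $0\le\langle s_j,s_{j'}\rangle\le32\cdot2^{-|j-j'|/2}$, so $\|\sum_jc_js_j\|^2\le C\sum_jc_j^2$.

There are $N=\binom DkJ^k\ge(L/k)^k$ orthonormal products $\chi_\alpha=\prod_{i\in S}\chi_{j_i}(x_i)$ with $|S|=k$. For uniformly random signs $\omega\in\{\pm1\}^N$ and a constant $\Lambda\ge1$, set
\[
G=G_\omega=H+R_\omega,\qquad H=\frac\Lambda{\sqrt L}\sum_{i,j}(s_j(x_i)-\E s_j),\qquad R_\omega=\frac1{\sqrt N}\sum_\alpha\omega_\alpha\chi_\alpha .
\]
The function $H$ is a sum over $i$ of independent centered variables bounded by $C\Lambda$, with total variance at most $C\Lambda^2$. Thus $\E H^4\le C\Lambda^4$ and $\|G\|\le C\Lambda$.

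Let $r_{ij}$ be the coefficient of $\chi_j(x_i)$ in $R_\omega$, which is a function of the other features. Put $U=\sum_{i,j}\chi_j(x_i)^2$. This is a sum over $i$ of independent variables in $[0,L]$ with total mean $L$, so $\E U^p\le C_pL^p$. Given $\bx$, the sign sums $R_\omega$ and $r_{ij}$ have variances at most $U^k/N$ and $U^{k-1}/N$. Khintchine's inequality gives, with expectations over both $\bx$ and $\omega$,
\[
\E R_\omega^4\le C_k,\qquad\E r_{ij}^6\le C_kL^{-3}.
\]

All these functions are constant on the cells of a finite product grid, and we work in the space of such functions. Let $\mathcal M_i$ be the cone of those that are nonincreasing in $x_i$, and put $d_i=\dist(G,\mathcal M_i)$. Adding $\sum_j(|r_{ij}|-\Lambda/\sqrt L)_+s_j(x_i)$ to $G$ puts it in $\mathcal M_i$. Since $(|r|-u)_+^2\le r^6/u^4$,
\begin{equation}\label{eq:di}
\E_\omega\sum_id_i^2\le C\sum_{i,j}L^2\Lambda^{-4}\,\E r_{ij}^6\le C_k\Lambda^{-4}.
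\end{equation}

\paragraph{Making them monotone.}
Let $G^0=G$, and let $G^i$ be the projection of $G^{i-1}$ onto $\mathcal M_i$. This projection is isotonic regression along each line in direction $i$. It is an $L^2$ contraction fixing zero, it preserves the mean on each line, and it preserves pointwise order~\cite{rwd88}.

By the last property, it maps each $\mathcal M_{i'}$ into itself, so it does not increase the distance to $\mathcal M_{i'}$. Therefore $G^D$ is monotone, and $\Delta_i=G^{i-1}-G^i$ has norm at most $d_i$. Since $\Delta_i$ has mean zero in $x_i$,
\[
\|(G-G^D)^{\le k}\|^2=\sum_{|S|\le k}\Big\|\sum_{i\in S}(\Delta_i)_S\Big\|^2\le k\sum_id_i^2 .
\]
Now $G$ has order $k$ and $\|G^D\|\le\|G\|$, so
\[
\|G-G^D\|^2\le2\langle G,G-G^D\rangle\le2\|G\|\Big(k\sum_id_i^2\Big)^{1/2}.
\]
By \eqref{eq:di}, the mean of this over $\omega$ is at most $C_k/\Lambda$.

Let $F_\omega$ be $\Lambda^{-3}G^D$ clipped to $[-1,1]$, which is still monotone. Clipping is a contraction, and clipping $G$ at $\pm\Lambda^3$ changes it by at most $\Lambda^{-6}\E G^4\le C_k\Lambda^{-2}$ in mean square. Hence $\E_\omega\|\Lambda^3F_\omega-G_\omega\|^2\le C_k/\Lambda$. Fix $\Lambda=\Lambda_k$ so that this is at most $1/200$. Then at least half of all $\omega$ satisfy $\|\Lambda^3F_\omega-G_\omega\|\le0.1$.

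\paragraph{Counting.}
A Hamming ball of radius $N/4$ has measure at most $e^{-N/8}$. We can therefore choose greedily a set $\mathcal C$ of at least $e^{N/8}/2$ such sign vectors, with pairwise Hamming distances greater than $N/4$. Distinct members satisfy $\|G_\omega-G_{\omega'}\|\ge1$.

Let $y=\pm1$ have conditional mean $F_\omega$ with $\omega\in\mathcal C$, and let $\varepsilon\le0.03\Lambda^{-6}$. As $\Lambda^{-3}G_\omega$ is an order-$k$ GAM, any predictor $g$ with excess risk at most $\varepsilon$ satisfies $\|F_\omega-g\|^2\le0.04\Lambda^{-6}$. Then $\|\Lambda^3g-G_\omega\|\le0.3$, so $g$ serves at most one member of $\mathcal C$. This proves the lower bound in (i).

The law of the features does not depend on $\omega$. Given the features of $n$ samples and its own randomness, a learner has at most $2^n$ possible outputs. Its success probability, averaged over $\mathcal C$, is thus at most $2^n/|\mathcal C|$. This forces $n\ge cN$ and proves (ii). \qed

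\subsection{Proof of Proposition~\ref{prop:abl}}

(i) The features are independent. Let $K_i\phi(x)=\E[\phi(\mu_i)\mid x_i=x]$. This is a contraction that fixes constants and preserves means, and $F=\E[y\mid\bx]$ equals $(\bigotimes_iK_i)\,\E[y\mid\bm\mu]$. Partition $\R$ into bins of width $\ell$ covering $[-R,R]$, where $R>a$, and one outer cell. Let $\Pi_i$ be the corresponding conditional expectation for $x_i$.

The posterior laws of $\mu_i$ at two points of one bin differ by a factor of at most $e^{2a\ell}$. So $|K_i\phi-\Pi_iK_i\phi|\le(e^{2a\ell}-1)\Pi_iK_i|\phi|$ on the bins. The outer cell contributes at most $\E[\phi(\mu_i)^2;\,|x_i|>R]$ to the squared error. Hence
\[
\|(\Id-\Pi_i)K_i\|^2\le\eta:=(e^{2a\ell}-1)^2+e^{-(R-a)^2/2}.
\]
Summing over Hoeffding components gives $\|(\Id-\prod_i\Pi_i)F^{\le k}\|^2\le k\eta$. Choose $\ell$ and $R$ so that $k\eta\le\varepsilon$. Then $\prod_i\Pi_iF^{\le k}$ is the required model.

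(ii) Transform the features to be uniform. Assign a different Rademacher function $r_S$ to each of the $M=\binom Dk$ sets $S$ of size $k$, and put $\phi_S=\prod_{i\in S}r_S(x_i)$. Define $F$ as in \eqref{eq:riesz}, with the $\phi_S$ as factors, and let $y=\pm1$ have conditional mean $F$. A product of two or more distinct $\phi_S$ has mean zero in more than $k$ variables, so $F^{\le k}=(eM)^{-1/2}\sum_S\phi_S$. The $\phi_S$ are orthonormal as functions on $[0,1]^k$. A model with $B\le M/2$ bases therefore has excess risk at least $(M-B)/(eM)>1/6$.

(iii) Take the distribution from (ii), with Gaussian features, and use the $2D$ features $(x_1,-x_1,\dots,x_D,-x_D)$. They lie on the hyperplane where the coordinates sum to zero, which is an antichain. Define the target to be $F$ of the odd-numbered coordinates on this hyperplane, $1$ above it, and $-1$ below it. This target is monotone. Order-$k$ GAMs in the new features are exactly the order-$k$ GAMs in the old ones. For a model with $B$ bases, the order-$k$ Hoeffding components lie in a common space of dimension at most $2^kB$. The bound in (ii) applies with $2^kB$ in place of $B$. \qed

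\end{document}
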